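# Commitment With Few Eyes: The Price of Limited Monitoring in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender protects $n$ targets against a sequence of $T$ attackers, fixed in advance and drawn from $k$ known types. In each round she watches $m$ targets of her choice, and sees the attack only if it falls on one of them. The case $m=1$ is the *extremely partial information* model of Balcan, Blum, Haghtalab and Procaccia. We determine the minimax regret, up to logarithmic factors, in two regimes. If $k\ge n^7$, it lies between $\Omega(n\sqrt{kT/m})$ and $O(n\sqrt{kT\log k/m})$. If $k\le n$, it lies between $\Omega(k\sqrt T)$ and $O(k\sqrt T\log k)$ for every $m$. The lower bounds are worst-case over games with arbitrary schedules. They require $T\ge k^{12}$ and $n,k$ larger than an absolute constant. Our main construction uses tangent parabolas to make the attackers' best responses decode a code with many disjoint recovery sets.

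## 1. INTRODUCTION

In a *Stackelberg security game*, a *defender* randomizes over ways of protecting $n$ targets, and an *attacker* who knows the coverage probabilities strikes the target he likes best. Balcan et al. [2015] turned this into an online learning problem. A sequence of $T$ attackers arrives, each of one of $k$ known types, and the defender competes with the best mixed strategy in hindsight. When she sees only the attacked target, their algorithm has regret $O(T^{2/3}nk\log^{1/3}(nk))$.

In their closing discussion, they observe that their algorithm needs even less: it suffices to check one chosen target per round. This matters when, for example, rangers can search only a small part of a reserve. They call this the *extremely partial information* model. Later algorithms have regret of order $\sqrt T$, but they use the payoff of every round. As stated, they need an attack to be seen wherever it occurs.

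### 1.1. Model and Conceptual Contributions

We let the defender watch any $m$ targets per round, which interpolates between the two models, and we ask:

> *How much regret does the defender pay for watching $m$ targets rather than all $n$?*

Watching random targets reveals an $m/n$ fraction of the attacks, which suggests a price of $\sqrt{n/m}$. There is reason to expect less, because the defender knows where each type would attack and can aim her attention. Indeed, we show that the price is only logarithmic when there are few types. Our main result is that with sufficiently many types, polynomial in $n$, essentially the whole price must be paid.

### 1.2. Overview of Our Results

For every game and horizon, we show that the regret can be kept to

$$O\Big(\min\Big\{n\sqrt{kT\log(2nk)/m},\ \ k\sqrt T\log(2k)\Big\}\Big)$$

(Theorem 5.1). The first bound is a routine combination of known tools. The second needs a careful choice of where to look, and it holds even for $m=1$.

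Our main result (Theorem 6.1) is a lower bound. For $n,k$ larger than an absolute constant, we construct one game in which, for all $m$ and all $T\ge k^{12}$, every algorithm has regret

$$\Omega\left(\sqrt{Tk\min\{n,k\}\cdot\max\Big\{1,\frac{\min\{n,(k/n)^{1/6}\}}{m}\Big\}}\right).$$

The bounds match up to logarithmic factors when $k\le n$ and when $k\ge n^7$. In the latter range, the guarantee of Balcan et al. for one watched target can be improved to $\tilde O(n\sqrt{kT})$ and no further. This exceeds the regret achievable by watching everything by a factor of $\Omega(\sqrt{n/\log k})$. For $n<k<n^7$ and small $m$, a polynomial gap remains.

### 1.3. Related work

When types are observed, regret $O(\sqrt{kT})$ is possible [Daskalakis and Syrgkanis 2016]. When every attack is observed, reductions to linear bandits give regret $\tilde O(\sqrt T)$ [Bernasconi et al. 2023], also with side information [Balcan et al. 2025] or varying attack intensities [Chen et al. 2026]. The closest lower bound we know is $\Omega(\sqrt{\min\{L,k\}T})$, for general Stackelberg games with $L$ leader actions and observed types [Personnat et al. 2025]. Our model is an instance of linear partial monitoring [Kirschner et al. 2023]. We know of no earlier lower bound for security games with known types that reflects the number of watched targets.

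The proofs use several existing ideas.

1. The upper bounds follow the analysis of Thompson sampling by Russo and Van Roy [2016], with the minimax reduction of Bubeck et al. [2015]. Summing the entropies of parts of the optimum is due to Bubeck and Sellke [2020].
2. Hiding many signs in one observed sum is the idea behind the linear bandit lower bound of Dani et al. [2007]. Planting one good option among many goes back to Auer et al. [1995].
3. Our code is a real-valued version of the private information retrieval codes of Fazeli et al. [2015, Lemma 7]. Describing tangencies by point–slope pairs is standard in incidence geometry; see Ellenberg et al. [2016]. Our contribution is a code whose recovery sets arise as best responses in a security game.
4. Lemma 6.4 is a form of soft covering [Wyner 1975; Han and Verdú 1993] that holds against all adaptive testers at once. Related testing problems for linear bandits are studied by Gangrade et al. [2024].

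## 2. PRELIMINARIES

We use the games of Balcan et al. [2015], which have the following components.

- *Targets and resources.* There is a set $N$ of targets. Each resource has a list of *schedules*, which are subsets of $N$. A pure strategy assigns every resource one of its schedules and covers their union. We identify a mixed strategy with its vector $\mathbf p$ of coverage probabilities.
- *Types.* There is a known set $K$ of attacker types.
- *Utilities.* If type $\alpha$ attacks target $i$, he receives $U_\alpha(i,\mathbf p)$ and the defender receives $U_d(i,\mathbf p)$. Both are known affine functions of $p_i$ with values in $[-1,1]$.

Type $\alpha$ attacks $b_\alpha(\mathbf p)=\arg\max_iU_\alpha(i,\mathbf p)$, with ties broken in a fixed order.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. All asymptotic notation hides absolute constants only.

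## 3. PROBLEM FORMULATION

A sequence $\mathbf a\in K^T$ is fixed before play. In round $t$ the defender chooses, possibly at random, a strategy $\mathbf p_t$ and a *watch set* $W_t\subseteq N$ of size at most $m$. She observes $b_{a_t}(\mathbf p_t)$ if it lies in $W_t$, and a null symbol otherwise. She does not observe her payoff separately, and watching affects no one's utility. Her regret is

$$\sup_{\mathbf p}\sum_{t=1}^TU_d(b_{a_t}(\mathbf p),\mathbf p)-\mathbb E\sum_{t=1}^TU_d(b_{a_t}(\mathbf p_t),\mathbf p_t).$$

The minimax regret of a game is the infimum over algorithms of the maximum regret over sequences. Let $R(n,k,m,T)$ be its supremum over games with at most $n$ targets and at most $k$ types. Throughout, $1\le m\le n$.

### 3.1. Methodology

Both directions go through a prior on $\mathbf a$. For the upper bounds, fix $\epsilon>0$, and for each $\mathbf a$ fix a strategy $\mathbf p^*(\mathbf a)$ whose total payoff is within $\epsilon$ of the supremum. Restricting the defender to these strategies gives a finite zero-sum game. By the minimax theorem, it suffices to bound the expected regret against $\mathbf p^*=\mathbf p^*(\mathbf a)$ under each known prior, and then let $\epsilon\to0$.

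We need three standard facts.

**PROPOSITION 1.**

*(a) Any $h$ affine functions on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns in $\{-,0,+\}^h$.*

*(b) If a square matrix $\Phi=\Phi_1+\Phi_2$ has rank at most $k$, then $\operatorname{tr}\Phi\le\sqrt k\,\|\Phi_1\|_F+k\|\Phi_2\|_{\rm op}$.*

*(c) Let $P',P$ be laws of a variable $Y\in[-1,1]$, and let $d=\mathrm{KL}(P'\|P)$. Then $|\mathbb E_{P'}Y-\mathbb E_PY|\le2\sqrt{d\,\mathbb E_PY^2}+2d$.*

PROOF. (a) A new hyperplane splits each face it crosses into three. So the maximum count satisfies $F(h,d)\le F(h-1,d)+2F(h-1,d-1)$, and the bound follows by induction.

(b) Write $\operatorname{tr}\Phi=\operatorname{tr}(\Pi\Phi_1)+\operatorname{tr}(\Pi\Phi_2)$, where $\Pi$ is the orthogonal projection onto the range of $\Phi$.

(c) For $|\lambda|\le1$, the variational formula for relative entropy gives
$$\lambda\mathbb E_{P'}Y\le d+\ln\mathbb E_Pe^{\lambda Y}\le d+\lambda\mathbb E_PY+\lambda^2\mathbb E_PY^2.$$
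Now optimize over $\lambda$. □

## 4. CHARACTERISTICS OF THE OFFLINE OPTIMUM

We cut the optimum into pieces that can be watched one at a time, and bound their entropy.

Let $G=\lceil\min\{n,k\}/m\rceil$. For each $\mathbf p$, partition the set $\{b_\alpha(\mathbf p):\alpha\in K\}$ into possibly empty groups $N_1(\mathbf p),\dots,N_G(\mathbf p)$ of size at most $m$. Given $\mathbf a$, draw independent signs $\xi_i\in\{\pm1\}$ with means $U_d(i,\mathbf p^*)$, for $i\in N$. Define random vectors indexed by $K$:

$$V(\alpha)=\xi_{b_\alpha(\mathbf p^*)},\qquad V_g(\alpha)=V(\alpha)\,\mathbb I\big[b_\alpha(\mathbf p^*)\in N_g(\mathbf p^*)\big].$$

Thus $V=\sum_gV_g$, and $\mathbb E[V(\alpha)\mid\mathbf a]$ is the payoff of $\mathbf p^*$ against type $\alpha$.

**LEMMA 4.1.** *Under every prior, $H(V)\le n\ln(2kn^2)$ and $\sum_gH(V_g)\le k\ln(2eG)$.*

PROOF. The map $\alpha\mapsto b_\alpha(\mathbf p)$ is determined by the signs of at most $k\binom n2$ affine functions of $\mathbf p$. By Proposition 1(a), there are at most $(kn^2)^n$ such maps. There are at most $2^n$ values of $\xi$, which gives the first bound.

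For the second, fix $\alpha$ and let $\pi_g=\Pr[V_g(\alpha)\ne0]$, so that $\sum_g\pi_g=1$. Then
$$\sum_gH(V_g(\alpha))\le\sum_g\pi_g\ln(2e/\pi_g)\le\ln(2eG).$$
Sum over $\alpha$ and use subadditivity of entropy. □

## 5. UPPER BOUNDS – LIMITED MONITORING

**THEOREM 5.1.** *For all $n,k,m,T$, with $G=\lceil\min\{n,k\}/m\rceil$,*

$$R(n,k,m,T)\le\min\Big\{\sqrt{2GnkT\ln(2kn^2)},\ \ 15\,k\sqrt T\,\log_2(6G)\Big\}.$$

### 5.1. Overview of the Approach

For a given prior we use Thompson sampling, with one of two rules for where to look.

> **ALGORITHM 1.** In round $t$:
>
> 1. Draw $(\mathbf a',\xi')$ from the posterior of $(\mathbf a,\xi)$. Independently draw $\mathbf a''$ from the posterior of $\mathbf a$.
> 2. Play $\mathbf p'=\mathbf p^*(\mathbf a')$.
> 3. Watch $N_g(\mathbf p')$, where $g$ is chosen by one of these rules.
>    - *Uniform rule:* $g$ is uniform in $[G]$.
>    - *Guided rule:* with probability $1/3$ each, $g$ is uniform, is the group of $b_{a'_t}(\mathbf p')$, or is the group of $b_{a''_t}(\mathbf p')$.

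Let $V'$ and $V'_g$ be the vectors defined by $(\mathbf a',\xi')$. The feedback lets the defender compute $Y=V'_g(a_t)$.

Fix a round and condition on the history, including the algorithm's past draws. Given $\mathbf a$, the history is independent of $\xi$. Hence the expected regret of the round is
$$\Delta=\mathbb E[V(a_t)-V'(a_t)].$$
We bound $\Delta$ by the information that the round reveals. Let $f\in\mathbb R^K$ be the conditional law of $a_t$.

### 5.2. From Information to Regret

**LEMMA 5.2.** *Under the uniform rule, $\Delta\le\sqrt{2kG\cdot I(V;(V',Y))}$.*

PROOF. Let $\mu$ be the law of $V$, and let $f_v$ be the law of $a_t$ given $V=v$. The matrix
$$\Phi(v,v')=\sqrt{\mu(v)\mu(v')}\,\langle v,f_{v'}-f\rangle$$
has rank at most $k$ and trace $\Delta$.

Independently of $(V,V',a_t)$, we have $Y=V'(a_t)$ with probability $1/G$, and $Y=0$ otherwise. Pinsker's inequality therefore gives $I(V;(V',Y))\ge\|\Phi\|_F^2/(2G)$. Apply Proposition 1(b) with $\Phi_2=0$. □

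**LEMMA 5.3.** *Under the guided rule, $\Delta\le15\sqrt{k\,\mathcal I\,\log_2(6G)}$, where $\mathcal I=\sum_{h=1}^GI(V_h;(g,V'_g,Y))$.*

PROOF. Let $z=(h,v)$ range over the pairs with $\mu(z):=\Pr[V_h=v]>0$. Write $v_z=v$, let $A_z$ be its support, and let $f_z$ be the law of $a_t$ given $V_h=v$. The probability that $(g,V'_g)=z$ is $\mu(z)w(z)$, where

$$w(z)=\tfrac13\big(1/G+f_z(A_z)+f(A_z)\big)\in[1/(3G),1].$$

Let $D(z,z')=\langle v_z,f_{z'}-f\rangle$. Let $d(z,z')$ be the relative entropy of the law of $v_z(\alpha)$ under $\alpha\sim f_{z'}$ with respect to its law under $\alpha\sim f$. Since $(g,V'_g)$ is independent of $(\mathbf a,\xi)$,

$$\Delta=\sum_z\mu(z)D(z,z),\qquad \mathcal I=\sum_{z,z'}\mu(z)w(z)\mu(z')\,d(z,z').$$

Divide the indices into at most $\log_2(6G)$ classes of the form $\{z:\omega<w(z)\le2\omega\}$. Fix a class, and let $\Delta_0$ and $\mathcal I_0$ be the two sums with all indices restricted to it. By Cauchy–Schwarz, it suffices to show that $\Delta_0\le15\sqrt{k\mathcal I_0}$.

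Within the class,
$$f_z(A_z)+f(A_z)\le6\omega,\qquad\sum_{z,z'}\mu(z)\mu(z')d(z,z')\le\mathcal I_0/\omega.$$

For $\lambda>0$, call $z$ *heavy* if $\sum_{z'}\mu(z')\big(d(z,z')+d(z',z)\big)>\lambda$, where the sum is over the class. Heavy indices have total $\mu$-mass at most $2\mathcal I_0/(\omega\lambda)$. Since $D(z,z)\le6\omega$, they contribute at most $12\mathcal I_0/\lambda$ to $\Delta_0$.

The other indices contribute the trace of the matrix $\Phi(z,z')=\sqrt{\mu(z)\mu(z')}\,D(z,z')$ restricted to them. This matrix has rank at most $k$. By Proposition 1(c), we can write $\Phi=\Phi_1+\Phi_2$ with

$$|\Phi_1(z,z')|\le2\sqrt{6\omega\,\mu(z)\mu(z')\,d(z,z')},\qquad|\Phi_2(z,z')|\le2\sqrt{\mu(z)\mu(z')}\;d(z,z').$$

Then $\|\Phi_1\|_F^2\le24\mathcal I_0$. As no remaining index is heavy, the Schur test with the vector $\sqrt\mu$ gives $\|\Phi_2\|_{\rm op}\le2\lambda$. By Proposition 1(b),

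$$\Delta_0\le\sqrt{24k\mathcal I_0}+2k\lambda+12\mathcal I_0/\lambda.$$

The infimum over $\lambda$ is $3\sqrt{24k\mathcal I_0}\le15\sqrt{k\mathcal I_0}$. □

### 5.3. Putting It All Together

PROOF OF THEOREM 5.1. By the chain rule, the expected information terms in Lemma 5.2 sum over the rounds to at most $H(V)$. Those in Lemma 5.3 sum to at most $\sum_gH(V_g)$. By Cauchy–Schwarz, the two rules have expected regret at most

$$\sqrt{2kGT\,H(V)}\qquad\text{and}\qquad15\sqrt{kT\log_2(6G)\textstyle\sum_gH(V_g)},$$

respectively. Apply Lemma 4.1, the inequality $\ln(2eG)\le\log_2(6G)$, and the reduction of Section 3.1. □

## 6. LOWER BOUND

Can a cleverer choice of where to look beat the uniform rule in general? We show that it can gain at most a factor of $O(\sqrt{\log k})$ in the worst case, once $k\ge n^7$ and $T\ge k^{12}$.

**THEOREM 6.1.** *There is an absolute constant $n_0$ such that, for all $n,k\ge n_0$, some game with at most $n$ targets and at most $k$ types has the following property. For every $m$ and every $T\ge k^{12}$, every algorithm has regret*

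$$\Omega\left(\sqrt{Tk\min\{n,k\}\cdot\max\Big\{1,\frac{\min\{n,(k/n)^{1/6}\}}{m}\Big\}}\right)$$

*on some sequence of attackers.*

Together with Theorem 5.1, this immediately gives the following.

**COROLLARY 6.2.** *Let $n,k\ge n_0$ and $T\ge k^{12}$.*

*(a) If $k\ge n^7$, then $\Omega(n\sqrt{kT/m})\le R(n,k,m,T)\le O(n\sqrt{kT\log k/m})$.*

*(b) If $k\le n$, then $\Omega(k\sqrt T)\le R(n,k,m,T)\le O(k\sqrt T\log k)$.*

### 6.1. Overview of the Approach

The defender will choose one of $M$ options $z$, each hiding a vector $\theta_z\in\{\pm1\}^r$, together with a set $J\subseteq[r]$. Her gain is proportional to $\theta_z(J)$, where $\vartheta(J)$ denotes $\sum_{j\in J}\vartheta_j$. This gain is spread equally over $s$ pairs of targets, so that watching one pair reveals only a $1/s$ fraction of the information. There are three obstacles.

First, copying each type $s$ times would spread the gain, but it would multiply $k$ by $s$ and so prove nothing. We instead encode $\theta$ in the frequencies of $O(rM)$ types, so that every $\theta_z$ can be read from $s$ disjoint sets of types.

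Second, these sets must attack the right targets, although there are only $O(r+s)$ targets and the appeal of each depends only on its own coverage. Section 6.2 arranges this.

Third, the defender must not be able to discard a bad option much faster than she can learn its vector. Section 6.3 restricts the available sets $J$ so that she cannot.

### 6.2. A Code That Attackers Can Decode

Fix integers $s\ge1$ and $B\ge s^3$. A *flag* is a point with a slope,
$$x=(X_x,Y_x,S_x)\in\mathcal F:=[s]\times[B]\times[s^2].$$
Let $M=|\mathcal F|=s^3B$. For $c\in[s]$, the parabola with leading coefficient $c$ tangent to $x$ is

$$\gamma_{x,c}(u)=Y_x+S_x(u-X_x)+c(u-X_x)^2.$$

Let $\Gamma$ be the set of these polynomials. The linear coefficient $S_x-2cX_x$ takes at most $3s^2$ values. The constant coefficient $Y_x-S_xX_x+cX_x^2$ takes at most $B+2s^3\le3B$ values. Hence $|\Gamma|\le9M$, and the set of *code positions* $\mathcal E=\mathcal F\cup\Gamma$ has size at most $10M$.

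Encode $\theta=(\theta_x)_{x\in\mathcal F}$, with $\theta_x\in\{\pm1\}^r$, by

$$w_x=-\theta_x\quad(x\in\mathcal F),\qquad w_\gamma=\sum_{x:\ \gamma_{x,c}=\gamma}\theta_x\quad(\gamma\in\Gamma\text{ with leading coefficient }c).$$

A flag tangent to $\gamma$ is determined by its first coordinate, so $\|w_e\|_\infty\le s$ for all $e\in\mathcal E$. Define the *recovery sets*
$$Q(z,c)=\{\gamma_{z,c}\}\cup\{x\in\mathcal F\setminus\{z\}:\gamma_{x,c}=\gamma_{z,c}\}.$$
Then

$$\sum_{e\in Q(z,c)}w_e=\theta_z\qquad\text{for all }z\in\mathcal F,\ c\in[s].\tag{1}$$

The next lemma sorts positions into recovery sets using $3s+1$ real parameters, which we call *dials*. The set of dials is $\mathcal L=\{0\}\cup\{c,\,c{\uparrow},\,c{\downarrow}:c\in[s]\}$.

**LEMMA 6.3.** *There are distinct points $y^z\in[0,1]^{\mathcal L}$ for $z\in\mathcal F$, increasing affine functions $g_{e,i}:\mathbb R\to\mathbb R$ for $e\in\mathcal E$ and $i\in\mathcal L$, and a number $\delta>0$ with the following property. Whenever $\|y-y^z\|_\infty\le\delta$ and $c\in[s]$:*

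- *if $e\in Q(z,c)$, then $c$ is the unique maximizer of $i\mapsto g_{e,i}(y_i)$;*
- *if $e\notin Q(z,c)$, then $c$ is not a maximizer.*

PROOF. Fix a bijection $\ell:\Gamma\to[|\Gamma|]$ and let $A=|\Gamma|+1$. Set $\varphi_0(z)=0$ and

$$\varphi_c(z)=A(2cY_z-c^2X_z^2),\qquad\varphi_{c\uparrow}(z)=\varphi_c(z)+\ell(\gamma_{z,c}),\qquad\varphi_{c\downarrow}(z)=\varphi_c(z)-\ell(\gamma_{z,c}).$$

We first obtain the two conclusions for *scores* of the form

$$\psi_{e,i}(z)=\varphi_i(z)+\lambda_{e,i}+\beta_{e,i}X_z,\tag{2}$$

where $\lambda_{e,i}$ and $\beta_{e,i}$ do not depend on $z$.

*Flags.* For a flag $x$, write $d=X_z-X_x$ and $h=Y_z-Y_x-S_xd$. Define

$$\psi_{x,0}=\tfrac12,\qquad\psi_{x,c}=A(2ch-c^2d^2),\qquad\psi_{x,c\uparrow},\ \psi_{x,c\downarrow}=\psi_{x,c}\pm\big(\ell(\gamma_{z,c})-\ell(\gamma_{x,c})\big)-\tfrac12.$$

Expanding $d$ and $h$ shows that these have the form (2).

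Suppose that $x\in Q(z,c)$. Then $d\ne0$, and $h=cd^2$ because $(X_z,Y_z)$ lies on $\gamma_{x,c}$. For every $c'\in[s]$,
$$\psi_{x,c'}=Ad^2\big(c^2-(c-c')^2\big).$$
So $c$ beats dial $0$, and it beats each $c'\ne c$ by at least $A$. The scores of $c'{\uparrow}$ and $c'{\downarrow}$ are less than $\psi_{x,c'}+A$. Those of $c{\uparrow}$ and $c{\downarrow}$ equal $\psi_{x,c}-\frac12$. Thus $c$ is the unique maximizer.

Suppose that $x\notin Q(z,c)$. If $\gamma_{x,c}\ne\gamma_{z,c}$, then one of $c{\uparrow},c{\downarrow}$ beats $c$. Otherwise $x=z$, and $\psi_{x,c}=0<\psi_{x,0}$.

*Parabolas.* For $\gamma\in\Gamma$ with leading coefficient $c$, define
$$\psi_{\gamma,c}=\varphi_c(z),\qquad\psi_{\gamma,c\uparrow},\ \psi_{\gamma,c\downarrow}=\varphi_c(z)\pm\big(\ell(\gamma_{z,c})-\ell(\gamma)\big)-\tfrac12.$$
For every other dial $i$, take $\beta_{\gamma,i}=0$ and make $\lambda_{\gamma,i}$ so negative that $i$ loses to $c$ for all $z$. Then $c$ is the unique maximizer if $\gamma=\gamma_{z,c}$, and it is not a maximizer otherwise.

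*From scores to affine functions.* For small $\varepsilon>0$, put

$$y^z_i=\frac{X_z+\varepsilon\varphi_i(z)}{s+1},\qquad g_{e,i}(u)=\lambda_{e,i}+(s+1)(\beta_{e,i}+1/\varepsilon)\,u.$$

Then
$$g_{e,i}(y^z_i)=X_z/\varepsilon+\psi_{e,i}(z)+\varepsilon\beta_{e,i}\varphi_i(z),$$
and the first term does not depend on $i$. For small enough $\varepsilon$, the points lie in the cube, the functions are increasing, and all of the finitely many strict inequalities between scores are preserved. By continuity, these inequalities also hold within some distance $\delta$ of each $y^z$.

Finally, $y^z$ determines $X_z$ and $\ell(\gamma_{z,1})$, and these determine $z$. So the points are distinct. □

### 6.3. Hiding a Good Schedule

A *$(\beta,\kappa)$-probe* of an unknown $\vartheta\in\{\pm1\}^r$ specifies a set $J\subseteq[r]$, a distribution $q$ on a finite set, and a function $\zeta$ on that set with
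$$\mathbb E_q\zeta=0,\qquad|\zeta|\le\beta,\qquad\mathbb E_q\zeta^2\le\kappa.$$
It returns outcome $o$ with probability $q(o)\big(1+\zeta(o)\vartheta(J)\big)$.

For $v\in\{\pm1\}^r$, let $J_v=\{j:v_j=1\}$. Let $c_0=10^{-6}$.

**LEMMA 6.4.** *For every sufficiently large $r$, there are a multiset $\mathcal C\subseteq\{\pm1\}^r$, with uniform distribution $\nu_1$, and a distribution $\nu_0$ on $\{\pm1\}^r$ such that:*

*(a) $|J_v|\ge0.4r$ for all $v\in\mathcal C$.*

*(b) $\vartheta(J_v)\le0.2r$ for all $v\in\mathcal C$ and all $\vartheta$ in the support of $\nu_0$.*

*(c) Let $\tau\ge1$ be an integer with $\tau\kappa\le c_0$ and $\tau(\beta r)^3\le c_0$. For every randomized tester that makes at most $\tau$ adaptive $(\beta,\kappa)$-probes, the acceptance probabilities under $\vartheta\sim\nu_0$ and $\vartheta\sim\nu_1$ differ by at most $1/4$.*

PROOF. Let $\nu$ be uniform on $\{\pm1\}^r$. Let $\mathcal C$ consist of $\lceil e^{r/100}\rceil$ independent samples from $\nu$, and put $\rho=|\mathcal C|^{-1/3}$. By Hoeffding's inequality, (a) fails with probability at most $|\mathcal C|e^{-r/50}=o(1)$.

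We also require that

$$|\nu_1(g>0)-\nu(g>0)|\le\rho\quad\text{for every polynomial }g\text{ of degree at most }2.\tag{3}$$

Apply Proposition 1(a) in the space of coefficients of multilinear quadratics. It shows that the cube has at most $(2^{r+1}+1)^{r^2}$ subsets of the form $\{g>0\}$. Each violates (3) with probability at most $2\exp(-2|\mathcal C|^{1/3})$. So for large $r$ we can fix $\mathcal C$ satisfying (a) and (3).

Let $\nu_0$ be $\nu$ conditioned on the inequalities in (b). Under $\nu$, they fail with probability at most $|\mathcal C|e^{-r/50}=o(1)$. To prove (c), it therefore suffices to show that no tester separates $\nu$ from $\nu_1$ by more than $1/8$.

We may assume that the tester is deterministic. Let $P_\vartheta$ be the law of its transcript $\omega$. Put $\bar P=\mathbb E_\nu P_\vartheta$ and $L_\omega(\vartheta)=P_\vartheta(\omega)/\bar P(\omega)$. Let $\Lambda=e^{r/400}$, so that $\Lambda\rho=o(1)$. The hypotheses imply $\beta r\le1/2$.

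*The ratio $L_\omega$ is rarely large.* Draw $\vartheta\sim\nu$ and $\omega\sim P_\vartheta$. If two vectors differ in one coordinate, the laws of a single probe have $\chi^2$-divergence at most $8\kappa$. The laws of the transcripts then have relative entropy at most $8\tau\kappa$. Since the coordinates of $\vartheta$ are independent,

$$\mathbb E\ln L_\omega(\vartheta)=I(\vartheta;\omega)\le\sum_{j=1}^rI(\vartheta_j;\omega\mid\vartheta_{-j})\le8c_0r.$$

The negative part of $\ln L_\omega(\vartheta)$ has expectation at most $\max_{u>0}u\ln(1/u)<1$. By Markov's inequality,

$$\Pr[L_\omega(\vartheta)>\Lambda]\le3200c_0+400/r.\tag{4}$$

*The multiset $\mathcal C$ samples $L_\omega$ well.* Fix $\omega$. Up to a factor that does not depend on $\vartheta$, the ratio $L_\omega(\vartheta)$ is a product of at most $\tau$ terms $1+\zeta_t\vartheta(J_t)$, each with $|\zeta_t\vartheta(J_t)|\le\beta r$. For $|u|\le1/2$ we have $|\ln(1+u)-u+u^2/2|\le|u|^3$. Hence some polynomial $g$ of degree at most $2$ satisfies $|\ln L_\omega-g|\le c_0$ on the cube.

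Since $\min\{e^g,\Lambda\}=\int_0^\Lambda\mathbb I[g>\ln u]\,du$, property (3) gives

$$\begin{aligned}\mathbb E_{\nu_1}L_\omega&\ge e^{-c_0}\,\mathbb E_{\nu_1}\min\{e^g,\Lambda\}\\&\ge e^{-2c_0}\,\mathbb E_\nu\min\{L_\omega,\Lambda\}-\Lambda\rho\\&\ge1-\mathbb E_\nu\big[L_\omega\,\mathbb I[L_\omega>\Lambda]\big]-2c_0-\Lambda\rho.\end{aligned}$$

The last step uses $\mathbb E_\nu L_\omega=1$.

The total variation distance between the transcript laws under $\nu$ and $\nu_1$ equals $\mathbb E_{\omega\sim\bar P}(1-\mathbb E_{\nu_1}L_\omega)_+$. By (4), it is at most $3202c_0+400/r+\Lambda\rho$. This is below $1/8$ for large $r$. □

### 6.4. Creating the Game

Given large $n$ and $k$, set

$$r=\Big\lfloor\min\Big\{\frac n4,\frac k{800}\Big\}\Big\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac n{20},\Big(\frac k{25r}\Big)^{1/6}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac k{25rs^3}\Big\rfloor.$$

Then $s\ge1$, $B\ge s^3$, and

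$$16\le\frac k{50r}\le M\le\frac k{25r}.\tag{5}$$

Apply Lemmas 6.3 and 6.4. Decrease $\delta$ so that $\delta<1/r$ and the closed $\ell_\infty$-balls of radius $\delta$ around the points $y^z$ are disjoint.

**Targets.** Besides the dials, introduce $r$ further indices $j\in[r]$, called *switches*. Each dial or switch $i$ has a *front* target $i^\circ$ and a *back* target $i^\bullet$. Each dial $c\in[s]$ has two more targets, $c^+$ and $c^-$. There is one last target $\star$. The total is $8s+2r+3\le n$.

Regardless of coverage, the defender receives $+1$ from an attack on $\star$ or on any $c^+$. She receives $-1$ from an attack on any $c^-$, and $0$ otherwise.

**Resources.** Each dial $i$ has a resource with two schedules. One is $\{i^\bullet\}$. The other is $\{c^\circ,c^+,c^-\}$ if $i=c\in[s]$, and $\{i^\circ\}$ otherwise.

One more resource has a schedule for each $v\in\mathcal C$. This schedule covers the front targets of the switches in $J_v$ and the back targets of the other switches.

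For each dial or switch $i$, let $y_i$ be the coverage of $i^\bullet$. The other targets of $i$ then have coverage $1-y_i$.

**Types.** For each type we list some targets, and give his utility for each as a nonincreasing affine function of its coverage. Unlisted targets get a constant utility below all listed values. Utilities are then scaled into $[-1,1]$. All types break ties in the same order, with $\star$ first.

- *Anchors.* For each target $c^+$ or $c^-$, one type lists only that target.
- *Guards.* A guard is given by a set of indices and a center $\bar y$. His utility is $0$ at $\star$. For each of his indices $i$, it is $y_i-\bar y_i-\delta$ at $i^\circ$ and $\bar y_i-y_i-\delta$ at $i^\bullet$. So he attacks $\star$ exactly when $|y_i-\bar y_i|\le\delta$ for all his indices. For each flag $z$, there is a guard on the dials with center $y^z$. For each switch, there are two guards on that switch alone, with centers $0$ and $1$.
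- *Twins.* For each $e\in\mathcal E$ and each switch $j$, there are two types $(e,j,+)$ and $(e,j,-)$. Type $(e,j,\pm)$ has utility $g_{e,c}(y_c)$ at $c^\pm$ for each dial $c\in[s]$, and $g_{e,i}(y_i)$ at $i^\circ$ for every other dial $i$. Both twins also list $j^\circ$, with a utility that is affine in $y_j$. It lies below all their other listed values when $y_j\le1/3$, and above all of them when $y_j\ge2/3$.

There are at most $2s+(M+2r)+20rM\le25rM\le k$ types.

**Type distributions.** For $0\le\eta\le1/(4k^2s)$, define a distribution $f_\theta$ on types. Each guard has mass $1/(2k)$. Type $(e,j,\pm)$ has mass $1/(4k^2)\pm\eta\,w_{e,j}$. The anchors share the remainder equally, so each has mass at least $1/(8s)$, independent of $\theta$. Let $f_0$ be the distribution with $\eta=0$.

At most $r+1$ guards can attack $\star$ under any strategy. Call a strategy *regular* if exactly $r+1$ do. A regular strategy has its dials within $\delta$ of a unique $y^z$, and has each switch within $\delta$ of $0$ or $1$.

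Let $J$ be the set of switches near $0$. Since $r\delta<1$, a union bound shows that some schedule of the last resource agrees with this rounding at every switch. So $J=J_v$ for some $v\in\mathcal C$. We say that the strategy has *flag* $z$ and *word* $v$. Every pair $(z,v)$ arises from a regular strategy, because the resources can be assigned independently.

**LEMMA 6.5.** *Let the attacker be drawn from $f_\theta$, and let $u_0=(r+1)/(2k)$.*

*(a) Under a regular strategy with flag $z$ and word $v$, target $c^\pm$ is attacked with probability $q_c\pm\eta\,\theta_z(J_v)$, where $q_c\ge1/(8s)$. Neither $q_c$ nor the attack probability of any target other than the $c^\pm$ depends on $\theta$. The defender's expected payoff is $u_0+2s\eta\,\theta_z(J_v)$.*

*(b) Under an irregular strategy, her expected payoff is at most $u_0-1/(4k)$.*

PROOF. (a) If $j\notin J_v$, both twins $(e,j,\pm)$ attack $j^\circ$. Suppose that $j\in J_v$. By Lemma 6.3, if $e\in Q(z,c)$, the twins attack $c^+$ and $c^-$, respectively. If $e$ lies in no $Q(z,c)$, both attack the same front target. Twins who attack together have combined mass $1/(2k^2)$, which does not depend on $\theta$.

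Target $c^\pm$ is thus attacked by its anchor and by the types $(e,j,\pm)$ with $e\in Q(z,c)$ and $j\in J_v$. By (1), their perturbations sum to $\pm\eta\,\theta_z(J_v)$. The guards contribute $u_0$ to the payoff.

(b) The guards contribute at most $u_0-1/(2k)$, and the anchors' contributions cancel. The twins have total mass at most $1/(4k)$. □

### 6.5. Putting It All Together

PROOF OF THEOREM 6.1. Let $m'=\min\{m,s\}$, and set

$$\eta=\sqrt{\frac{c_0M}{80\,m'sT}},\qquad\tau=\Big\lceil\frac{4T}M\Big\rceil\le\frac{5T}M\le\frac T2.$$

Since $s^6\le M\le k$ and $T\ge k^{12}$,

$$s^2\eta\le10^{-3}k^{-5}.\tag{6}$$

In particular, $f_\theta$ is well defined and $0.4rs\eta\le1/(4k)$.

*The prior.* Draw a flag $z^*$ uniformly. Draw $\theta_{z^*}\sim\nu_1$, and draw every other $\theta_x\sim\nu_0$, all independently. Then draw $a_1,\dots,a_T$ independently from $f_\theta$. Fix any algorithm, and let $P$ be the law of the resulting process.

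Compare the algorithm with a regular strategy that has flag $z^*$ and word $\theta_{z^*}$. By Lemmas 6.4 and 6.5, this strategy earns at least $u_0+0.8rs\eta$ per round in expectation. Moreover:

- no regular strategy with flag $z^*$ earns more;
- a regular strategy with another flag earns at least $0.4rs\eta$ less;
- an irregular strategy earns at least $1/(4k)\ge0.4rs\eta$ less.

We show that the expected regret is at least $rs\eta T/20$. We may assume that the expected number of irregular rounds is at most $4k\cdot rs\eta T$, since otherwise those rounds already cost $rs\eta T$.

*Irregular rounds reveal almost nothing.* Let $P'$ be the process in which the attacker is drawn from $f_0$, rather than $f_\theta$, in irregular rounds. Since $\|w_e\|_\infty\le s$,
$$\mathrm{KL}(f_\theta\|f_0)\le\chi^2(f_\theta\|f_0)\le4k^3s^2\eta^2.$$
By the chain rule, the bound $rM\le k$, and (6),

$$\mathrm{KL}(P\|P')\le16k^4rs^3\eta^3T=\frac{c_0k^4rMs^2\eta}{5m'}\le c_0k^5s^2\eta\le\frac18.$$

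By Pinsker's inequality, $P$ and $P'$ differ by at most $1/4$ on every event.

*The good flag is hard to find.* Let $T_z$ be the number of regular rounds with flag $z$. Let $P'_z$ be $P'$ conditioned on $z^*=z$. Let $P'_\varnothing$ be the same process with every $\theta_x$ drawn from $\nu_0$. Since $\sum_zT_z\le T$,

$$\frac1M\sum_zP'_\varnothing(T_z>\tau)\le\frac T{M\tau}\le\frac14.\tag{7}$$

Fix $z$. We build a tester for an unknown vector $\vartheta$. It treats $\vartheta$ as $\theta_z$, draws the other vectors from $\nu_0$, and simulates the modified process. The feedback law in irregular rounds does not depend on $\vartheta$. By Lemma 6.5(a), neither does the feedback law in regular rounds with other flags. The tester simulates all these rounds without probes.

Consider a regular round with flag $z$ and word $v$. Let $S$ be the set of $c\in[s]$ for which $c^+$ or $c^-$ is watched, so that $|S|\le m'$. Let the outcome be the attacked target, with $c^+$ and $c^-$ merged for each $c\notin S$. This outcome determines the feedback.

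By Lemma 6.5(a), the outcome is that of a probe with $J=J_v$, where $\zeta(c^\pm)=\pm\eta/q_c$ for $c\in S$ and $\zeta=0$ elsewhere. It is a $(\beta,\kappa)$-probe with
$$\beta=8s\eta,\qquad\kappa=16m's\eta^2.$$
The choice of $\eta$ gives $\tau\kappa\le c_0$. Also $\tau(\beta r)^3\le32c_0r^3s^2\eta\le c_0$, by (6).

The tester accepts if the algorithm requests a $(\tau+1)$st such round, so it needs at most $\tau$ probes. Lemma 6.4(c) gives
$$P'_z(T_z>\tau)\le P'_\varnothing(T_z>\tau)+\tfrac14.$$
Averaging over $z$ and using (7), we get $P'(T_{z^*}\le\tau)\ge1/2$. Hence $P(T_{z^*}\le T/2)\ge1/4$.

*Conclusion.* By (5), the expected regret is at least

$$\frac14\cdot\frac T2\cdot0.4rs\eta=\frac r{20}\sqrt{\frac{c_0\,sMT}{80\,m'}}=\Omega\Big(\sqrt{Tkr\cdot\max\{1,s/m\}}\Big).$$

Some sequence attains at least this regret. Finally, $r=\Omega(\min\{n,k\})$, and $s=\Omega(\min\{n,(k/n)^{1/6}\})$ because $r\le n$. □

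## 7. DISCUSSION

**Between the two regimes.** For $n<k<n^7$ and small $m$, we have not determined the minimax regret. The exponent $7$ comes from using about $n$ copies of a code of length about $n^6$. Without the requirement of Lemma 6.3, lines in a finite affine plane would give $s$ disjoint recovery sets at constant rate and length $O(s^2)$. We do not know the shortest such code that can be decoded with $O(s)$ dials.

**On the horizon.** The hard game does not depend on $T$, so Theorem 6.1 bounds the coefficient of $\sqrt T$ for a fixed game. The condition $T\ge k^{12}$ is needed mainly to make irregular strategies too expensive to learn from. We have not optimized it, and we claim no tightness for shorter horizons.

**On the hard games.** The defender's payoff depends only on the attacked target, as in the lower bound of Balcan et al. [2015, Theorem 7.1]. One resource has exponentially many schedules, which their model permits. It would be interesting to know whether the same bound holds when every schedule is a single target.

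**Computation and adaptivity.** Our upper bounds pass through the minimax theorem. They concern sequences fixed in advance, and they do not yield efficient algorithms. The lower bound applies to algorithms of unlimited running time, even when the attackers are drawn independently from a fixed unknown distribution.
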